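# SHARP STEPSIZE CONDITIONS FOR MODIFIED RELAXED CQ ALGORITHMS FOR SPLIT FEASIBILITY AND SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two modified relaxed CQ algorithms of Yu and Wang for consistent problems in Hilbert spaces, assuming as they do that the subdifferentials of the constraint functions are bounded on bounded sets. For the split equality problem we find the exact range of constant stepsizes. Given nonzero operator norms, the alternating algorithm converges weakly to a solution of every such problem if and only if $\gamma<2/\max(\|A\|^2,\|B\|^2)$ and $\gamma\le\frac23(\|A\|^{-2}+\|B\|^{-2})$. In particular, the known condition $\gamma\max(\|A\|^2,\|B\|^2)<1$ can be replaced by $\gamma\max(\|A\|^2,\|B\|^2)\le 4/3$, and any larger constant fails on a finite-dimensional polyhedral problem. If the first projection is exact, the best constant is $\sqrt2$. For the split feasibility problem and parameters $\rho_n\in[0,4]$, we replace the condition $\inf_n\rho_n(4-\rho_n)>0$ by $\sum_n\rho_n=\infty$, which cannot be weakened.

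**Key Words and Phrases:** Split feasibility problem, split equality problem, alternating CQ algorithm, relaxed projection, sharp stepsize.

**2020 Mathematics Subject Classification:** 47J25, 65J15, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and consider the level sets
$$C=\{x\in H_1\mid c(x)\le0\},\qquad Q=\{y\in H_2\mid q(y)\le 0\}\tag{1.1}$$
of two convex functions. Given a bounded linear operator $A:H_1\to H_2$, the split feasibility problem (SFP) of Censor and Elfving [6] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.2}$$
Byrne's CQ algorithm [4] solves it by means of the projections $P_C$ and $P_Q$. As these may be expensive, Yang [13] replaced $C$ and $Q$ by the halfspaces
$$C(w)=\{x\mid c(w)+\langle\xi,x-w\rangle\le0\},\quad \xi\in\partial c(w),$$
$$Q(w)=\{y\mid q(w)+\langle\eta,y-w\rangle\le0\},\quad \eta\in\partial q(w).$$
Our notation suppresses the choice of subgradient, which is always arbitrary. López et al. [10] added a stepsize that does not involve $\|A\|$ and depends on parameters $\rho_n$. Yu and Wang [14] regularized this stepsize and built the halfspace for $C$ at the point reached by the gradient step. They proved weak convergence under the condition
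$$\inf_n\rho_n(4-\rho_n)>0\tag{1.3}$$
(see [14, Theorem 3.4]).

The SFP is a special case of Moudafi's split equality problem (SEP) [12]. Here $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators, and one seeks
$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By.\tag{1.4}$$
Moudafi proposed an alternating CQ algorithm with exact projections [12], and also the relaxed version [11]
$$\begin{cases}x_{n+1}=P_{C(x_n)}(x_n-\gamma A^*(Ax_n-By_n)),\\ y_{n+1}=P_{Q(y_n)}(y_n+\gamma B^*(Ax_{n+1}-By_n)).\end{cases}\tag{1.5}$$
Yu and Wang again moved the halfspaces to the points being projected. Their result [14, Theorem 4.3], like those of Moudafi, requires
$$0<\gamma<\min\left(\frac1{\|A\|^2},\frac1{\|B\|^2}\right).\tag{1.6}$$
Other work on the SEP updates both variables simultaneously [5] or modifies the iteration so that the norms need not be known [15]. We are not aware of an earlier result that enlarges (1.6) for (1.5) or for the algorithm of [14].

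The purpose of this paper is to determine how far (1.3) and (1.6) can be weakened, with the algorithms and the standing assumptions of [14] unchanged. Our main result concerns the SEP. Allow stepsizes $\gamma$ and $\delta$ in the two blocks, and put $\alpha=\gamma\|A\|^2$, $\beta=\delta\|B\|^2$. For positive $\alpha,\beta$, the algorithm of Yu and Wang converges weakly to a solution of every admissible problem exactly when
$$\alpha<2,\qquad\beta<2,\qquad\frac1\alpha+\frac1\beta\ge\frac32\tag{1.7}$$
(Theorems 4.2 and 5.1). Sufficiency extends to (1.5), and to stepsizes of bounded variation that stay away from zero. When $P_C$ is computed exactly and $4/3<\alpha<2$, the exact condition becomes $\beta\le\alpha^2/((\alpha-1)(\alpha+2))$. For the SFP with $\rho_n\in[0,4]$, we show that $\sum_n\rho_n=\infty$ is the exact condition (Theorem 3.2 and Example 1).

Some of our tools have precedents. The Lyapunov function in Section 4 is the one used in [11, 14], with a residual term added. The constant $4/3$ is known to be critical for other methods, namely the linearized ADMM [8] and the Chambolle–Pock method (see [1] and its references). For the latter, a scalar linear example already diverges at the critical value. Here the critical value is admissible, and the counterexamples beyond it are nonlinear periodic orbits. They follow a curve on the unit sphere in small steps, an idea that goes back to Hundal [9]; see also [3].

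## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $I$ for the identity. Lemmas 2.1–2.3 are standard.

**Lemma 2.1.** [2] *Let $D$ be a nonempty closed convex subset of a Hilbert space. For every $x$ and every $z\in D$,*
$$\langle x-P_Dx,P_Dx-z\rangle\ge0,\qquad \|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2.$$

**Lemma 2.2.** (Opial; see [2]) *Let $S$ be a nonempty subset of a Hilbert space. If $\lim_n\|x_n-z\|$ exists for each $z\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** [2] *If nonnegative sequences satisfy $V_{n+1}\le(1+\varepsilon_n)V_n-W_n$ and $\sum_n\varepsilon_n<\infty$, then $\{V_n\}$ converges and $\sum_nW_n<\infty$.*

The following assumptions, taken from [14], are in force throughout.

**(A1)** The solution set $S$ of the problem under consideration is nonempty.

**(A2)** The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ in (1.1) are convex and lower semicontinuous.

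**(A3)** The subdifferentials $\partial c$ and $\partial q$ are nonempty at every point and bounded on bounded sets.

The subgradient inequality gives $C\subseteq C(w)$ and $Q\subseteq Q(w)$. We isolate a well-known step of the proofs in [10, 14].

**Lemma 2.4.** *If $w_k\rightharpoonup w$, $w_k'\in C(w_k)$ and $\|w_k-w_k'\|\to0$, then $w\in C$. The same holds for $Q$.*

*Proof.* The subgradients $\xi_k$ defining $C(w_k)$ are bounded, so $c(w_k)\le\langle\xi_k,w_k-w_k'\rangle\to0$. Weak lower semicontinuity gives $c(w)\le0$. $\square$

## 3. The modified relaxed CQ algorithm for the split feasibility problem

The first algorithm of [14] reads as follows. We omit its stopping test.

**Algorithm 3.1.** Fix $\epsilon>0$ and $x_0\in H_1$. Given $x_n$, let $Q_n=Q(Ax_n)$ and $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, so that $\nabla f_n(x)=A^*(I-P_{Q_n})Ax$. Set
$$\tau_n=\frac{\rho_nf_n(x_n)}{(\|\nabla f_n(x_n)\|+\epsilon)^2},\qquad y_n=x_n-\tau_n\nabla f_n(x_n),\qquad x_{n+1}=P_{C(y_n)}(y_n).$$

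**Theorem 3.2.** *Assume (A1)–(A3). If $0\le\rho_n\le4$ and $\sum_n\rho_n=\infty$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a solution of* (1.2).

Without (1.3), the usual estimate yields only $\liminf_n f_n(x_n)=0$. We therefore compare two weak cluster points through a first hitting time, a device familiar from the theory of unrestricted products (cf. [7]).

*Proof.* Write $\varphi_n=f_n(x_n)$ and $g_n=\|\nabla f_n(x_n)\|$, and take $x^*\in S$. Lemma 2.1 gives $\langle\nabla f_n(x_n),x_n-x^*\rangle\ge2\varphi_n$, and then
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\tau_n(4\varphi_n-\tau_ng_n^2)-\|x_{n+1}-y_n\|^2.$$
Since $\rho_n\le4$, we have $\tau_ng_n^2\le4\varphi_ng_n/(g_n+\epsilon)$. Hence
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\frac{4\epsilon\rho_n\varphi_n^2}{(g_n+\epsilon)^3}-\|x_{n+1}-y_n\|^2.$$
Thus $\{\|x_n-x^*\|\}$ converges, and $g_n\le\|A\|^2\|x_n-x^*\|$ is bounded. It follows that
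$$\sum_n\rho_n\varphi_n^2<\infty,\qquad\|x_{n+1}-y_n\|\to0,\qquad\|y_n-x_n\|\le\frac{\rho_n\varphi_n}{\epsilon}\to0.\tag{3.1}$$
By Lemma 2.4, every weak cluster point of $\{x_n\}$ lies in $C$.

Let $x_{n_k}\rightharpoonup\bar x$. After passing to a subsequence, we may assume that $\sum_{j\ge n_k}\rho_j\varphi_j^2\le k^{-2}$. Because $\sum_j\rho_j=\infty$, there is a first index $m_k\ge n_k$ with $\varphi_{m_k}\le1/k$. For $n_k\le j<m_k$ we have $\varphi_j\le k\varphi_j^2$. Since $\bar x\in C\subseteq C(y_j)$, (3.1) yields
$$\|x_{m_k}-\bar x\|\le\|x_{n_k}-\bar x\|+\sum_{j=n_k}^{m_k-1}\|y_j-x_j\|\le\|x_{n_k}-\bar x\|+\frac1{\epsilon k}.\tag{3.2}$$

Along a further subsequence, $x_{m_k}\rightharpoonup\hat x\in C$. As $\varphi_{m_k}\to0$, Lemma 2.4 gives $A\hat x\in Q$. So $\hat x\in S$, and $L=\lim_n\|x_n-\hat x\|^2$ exists. The quantity
$$\|x_n-\bar x\|^2=\|x_n-\hat x\|^2+2\langle x_n-\hat x,\hat x-\bar x\rangle+\|\hat x-\bar x\|^2$$
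tends to $L+\|\hat x-\bar x\|^2$ along $\{m_k\}$ and to $L-\|\hat x-\bar x\|^2$ along $\{n_k\}$. By (3.2), $\bar x=\hat x\in S$. Lemma 2.2 now applies. $\square$

## 4. The modified relaxed alternating CQ algorithm for the split equality problem

The second algorithm of [14] is the case $\gamma_n=\delta_n=\gamma$ of the following scheme.

**Algorithm 4.1.** Choose any $(x_0,y_0)\in H_1\times H_2$ and iterate
$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),& x_{n+1}=P_{C(u_n)}(u_n),\\ v_n=y_n+\delta_nB^*(Ax_{n+1}-By_n),& y_{n+1}=P_{Q(v_n)}(v_n).\end{cases}$$

For given $\alpha,\beta>0$, we impose the following condition on the stepsizes.

**(A4)** We have $\gamma_n\|A\|^2\le\alpha$ and $\delta_n\|B\|^2\le\beta$ for all $n$. Moreover, $\inf_n\min(\gamma_n,\delta_n)>0$ and $\sum_n(|\gamma_{n+1}-\gamma_n|+|\delta_{n+1}-\delta_n|)<\infty$.

**Theorem 4.2.** *Assume (A1)–(A4), where $\alpha,\beta$ satisfy* (1.7). *Then the sequence $\{(x_n,y_n)\}$ of Algorithm 4.1 converges weakly to a solution of* (1.4). *The same is true if $C(u_n)$ and $Q(v_n)$ are replaced by $C(x_n)$ and $Q(y_n)$, as in* (1.5).

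The range is larger when the first projection is exact. This happens in Algorithm 4.1 if, for instance, $c$ is the distance to $C$.

**Theorem 4.3.** *Assume (A1)–(A4), where $4/3<\alpha<2$ and*
$$\beta\le\frac{\alpha^2}{(\alpha-1)(\alpha+2)}.\tag{4.1}$$
*If $x_{n+1}=P_C(u_n)$ for all $n$ in Algorithm 4.1, then $\{(x_n,y_n)\}$ converges weakly to a solution of* (1.4). *In particular, one may take $\alpha=\beta=\sqrt2$.*

*Proof of Theorems 4.2 and 4.3.* **Step 1: choice of constants.** Put $a=1/\alpha$ and $b=1/\beta$. Condition (A4) persists when $\alpha$ and $\beta$ increase, so we may work on the boundary of each region.

For Theorem 4.2, move $(a,b)$ towards $(\frac12,\frac12)$ until $a+b=\frac32$. Then $a,b\in(\frac12,1)$, and we set $t=\frac12$. For Theorem 4.3 we have $a\in(\frac12,\frac34)$, and we take $b=(1-a)(1+2a)$ and $t=a$. In both cases
$$a+b=1+2t(1-t).\tag{4.2}$$
Define
$$\nu=\frac{1-b}{t(1-t)},\qquad m=1-\frac{1-b}t,\qquad M=\begin{pmatrix}a-1+m&-m\\-m&b+m\end{pmatrix}.$$
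Using $\det M=m(a+b-1)-(1-a)b$, we obtain the following values.

| | $\nu$ | $m$ | $\det M$ |
|---|---|---|---|
| Theorem 4.2 | $4(1-b)$ | $2b-1$ | $(b-\frac12)(1-b)$ |
| Theorem 4.3 | $\frac{2a-1}{1-a}$ | $2(1-a)$ | $(1-a)^2(2a-1)$ |

In both cases $0<\nu<2$ and $M$ is positive definite.

On $H_1\times H_2$ consider the quadratic forms
$$\Phi_n(x,y)=\frac{\|x\|^2}{\gamma_n}+\frac{\|y\|^2}{\delta_n}-\|Ax\|^2+m\|Ax-By\|^2.$$
By (A4),
$$\|x\|^2/\gamma_n\ge a\|Ax\|^2,\qquad\|y\|^2/\delta_n\ge b\|By\|^2.\tag{4.3}$$
Choose $\kappa\in(0,1)$ so small that $M-\kappa\,\mathrm{diag}(a,b)$ is positive definite. Applying (4.3) to the fraction $1-\kappa$ of the first two terms of $\Phi_n$, we get
$$\Phi_n(x,y)\ge\kappa\left(\frac{\|x\|^2}{\gamma_n}+\frac{\|y\|^2}{\delta_n}\right)\ge\kappa_0(\|x\|^2+\|y\|^2).\tag{4.4}$$
Here $\kappa_0>0$ is independent of $n$, since the stepsizes converge.

**Step 2: a descent inequality.** Write $\mathbf x_n=(x_n,y_n)$, fix $\mathbf x^*=(x^*,y^*)\in S$, and put
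$$X_n=A(x_n-x^*),\quad Y_n=B(y_n-y^*),\quad r_n=Y_n-X_n,\quad s_n=X_{n+1}-Y_n.$$
As $Ax^*=By^*$, we have $u_n=x_n+\gamma_nA^*r_n$ and $v_n=y_n+\delta_nB^*s_n$. Also
$$D_n:=A(x_{n+1}-x_n)=r_n+s_n,\qquad B(y_{n+1}-y_n)=s_n+r_{n+1}.$$

The point $x_{n+1}$ is the projection of $u_n$ onto a closed convex set containing $x^*$. Hence $\langle u_n-x_{n+1},x_{n+1}-x^*\rangle\ge0$, that is,
$$\begin{aligned}\frac{\|x_{n+1}-x^*\|^2-\|x_n-x^*\|^2+\|x_{n+1}-x_n\|^2}{\gamma_n}&\le2\langle r_n,X_{n+1}\rangle\\&=\|Y_n\|^2-\|X_n\|^2+\|D_n\|^2-\|s_n\|^2.\end{aligned}$$
In the same way,
$$\begin{aligned}\frac{\|y_{n+1}-y^*\|^2-\|y_n-y^*\|^2+\|y_{n+1}-y_n\|^2}{\delta_n}&\le2\langle s_n,Y_{n+1}\rangle\\&=\|X_{n+1}\|^2-\|Y_n\|^2+\|s_n+r_{n+1}\|^2-\|r_{n+1}\|^2.\end{aligned}$$
By (4.3), the number
$$R_n=\frac{\|x_{n+1}-x_n\|^2}{\gamma_n}-a\|D_n\|^2+\frac{\|y_{n+1}-y_n\|^2}{\delta_n}-b\|s_n+r_{n+1}\|^2$$
is nonnegative. Summing the two inequalities gives
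$$\begin{aligned}\Phi_n(\mathbf x_{n+1}-\mathbf x^*)-\Phi_n(\mathbf x_n-\mathbf x^*)+R_n\le{}&(1-a)\|D_n\|^2+(1-b)\|s_n+r_{n+1}\|^2\\&-\|s_n\|^2-(1-m)\|r_{n+1}\|^2-m\|r_n\|^2.\end{aligned}\tag{4.5}$$

Introduce
$$E_n=(1-t)r_n-ts_n=r_n-tD_n,\qquad F_n=ts_n-(1-t)r_{n+1}.$$
The identity
$$\|r+s\|^2=\frac{\|r\|^2}t+\frac{\|s\|^2}{1-t}-\frac{\|(1-t)r-ts\|^2}{t(1-t)},$$
applied to $(r_{n+1},s_n)$ and to $(r_n,s_n)$, shows that
$$(1-b)\left(\|s_n+r_{n+1}\|^2-\|D_n\|^2\right)=(1-m)\left(\|r_{n+1}\|^2-\|r_n\|^2\right)+\nu\|E_n\|^2-\nu\|F_n\|^2.$$
The right side of (4.5) therefore equals
$$(2-a-b)\|D_n\|^2-\|r_n\|^2-\|s_n\|^2+\nu\|E_n\|^2-\nu\|F_n\|^2.$$
Substitute $r_n=tD_n+E_n$ and $s_n=(1-t)D_n-E_n$. By (4.2) the terms in $\|D_n\|^2$ cancel, which leaves
$$-(4t-2)\langle E_n,D_n\rangle-(2-\nu)\|E_n\|^2-\nu\|F_n\|^2.$$

For Theorem 4.2 the first term vanishes. For Theorem 4.3 and $n\ge1$ we have $x_n\in C$, so $\langle u_n-x_{n+1},x_{n+1}-x_n\rangle\ge0$. This gives
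$$\langle r_n,D_n\rangle\ge\|x_{n+1}-x_n\|^2/\gamma_n\ge a\|D_n\|^2,$$
which means $\langle E_n,D_n\rangle\ge0$ because $t=a$. In both cases, for $n\ge1$,
$$\Phi_n(\mathbf x_{n+1}-\mathbf x^*)\le\Phi_n(\mathbf x_n-\mathbf x^*)-W_n,\qquad W_n:=R_n+(2-\nu)\|E_n\|^2+\nu\|F_n\|^2.\tag{4.6}$$

By (A4), the sequences $\{1/\gamma_n\}$ and $\{1/\delta_n\}$ have bounded variation. Together with (4.4), this gives $\Phi_{n+1}\le(1+\varepsilon_n)\Phi_n$ for a summable sequence $\varepsilon_n\ge0$. Lemma 2.3 thus applies to $V_n=\Phi_n(\mathbf x_n-\mathbf x^*)$. We conclude that $\{V_n\}$ converges, that $\{\mathbf x_n\}$ is bounded, and that $R_n$, $E_n$ and $F_n$ tend to zero.

**Step 3: the residuals vanish.** Inequality (4.6) does not control $r_n$ itself. However, $(1-t)(r_n-r_{n+1})=E_n+F_n\to0$ and $tD_n=r_n-E_n$, so $D_{n+1}-D_n\to0$. For each fixed $k\ge1$ it follows that
$$kD_n-A(x_{n+k}-x_n)=\sum_{j=0}^{k-1}(D_n-D_{n+j})\to0.$$
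Hence $\limsup_n\|D_n\|\le\frac2k\sup_n\|Ax_n\|$ for all $k$. Thus $D_n\to0$, and consequently $r_n\to0$ and $s_n\to0$. Since $R_n\to0$, we obtain
$$x_{n+1}-x_n\to0,\qquad y_{n+1}-y_n\to0,\qquad u_n-x_n\to0,\qquad v_n-y_n\to0.\tag{4.7}$$

**Step 4: weak convergence.** Let $(\bar x,\bar y)$ be a weak cluster point of $\{\mathbf x_n\}$. For either choice of halfspaces, (4.7) and Lemma 2.4 give $\bar x\in C$ and $\bar y\in Q$. Since $By_n-Ax_n=r_n\to0$, we have $(\bar x,\bar y)\in S$.

The stepsizes have positive limits, so $\Phi_n$ converges uniformly on bounded sets to a quadratic form $\Phi$. By (4.4), $\sqrt\Phi$ is an equivalent Hilbert norm on $H_1\times H_2$. By Step 2, $\Phi(\mathbf x_n-\mathbf x^*)$ converges for each $\mathbf x^*\in S$. Lemma 2.2, used in this norm, finishes the proof. $\square$

**Remark 4.4.** Take $B=I$ and $\delta_n=1$. For $n\ge1$, Algorithm 4.1 is then Algorithm 3.1 with $\tau_n$ replaced by $\gamma_n$, and (1.7) reduces to $\alpha<2$. So (1.7) contains the classical range $\gamma<2/\|A\|^2$ for the SFP.

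## 5. Sharpness and examples

We call a function *polyhedral* if it is the maximum of finitely many affine functions. Such functions satisfy (A2) and (A3).

**Theorem 5.1.** *Let $\alpha,\beta>0$, and consider Algorithm 4.1 with $H_1=H_2=H_3=\mathbb R^N$, $A=B=I$, $\gamma_n=\alpha$ and $\delta_n=\beta$.*

(i) *If* (1.7) *fails, there exist $N$, polyhedral functions $c,q$ with $S\ne\emptyset$, and a starting point for which the iterates do not converge.*

(ii) *If $4/3<\alpha<2$ and* (4.1) *fails, there is such an example in which $x_{n+1}=P_C(u_n)$ for all $n$.*

*In both parts, if $\alpha,\beta<2$, one can arrange that $C\cap Q$ has interior points, that the orbit is periodic, and that $x_n\ne y_n$ for all $n$.*

We first construct the orbit and then find a convex function that produces it. Fix $h\in(0,1]$ and a 2-periodic sequence $\mu_k\in(0,1)$. To any sequence of vectors $\{w_k\}_{k\in\mathbb Z}$ associate
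$$d_k=w_{k+1}-w_k,\qquad z_k=w_k+h\mu_kd_{k-1},\qquad o_k=w_k+hd_k,\qquad p_k=z_k-o_k.\tag{5.1}$$
The vectors $z_k$ and $o_k$ will be the input and the output of a relaxed projection.

For $s\in\mathbb R$, let $e(s)\in L^2(\mathbb R)$ be the function $r\mapsto(2/\pi)^{1/4}\exp(-(r-s)^2)$. This curve is smooth, and each of its derivatives has constant norm, with $\|e\|=\|e'\|=1$. Its points are linearly independent, because distinct exponential functions are. With $K(\tau)=\exp(-\tau^2/2)$ we have
$$\begin{gathered}\langle e(s),e(s+\tau)\rangle=K(\tau),\qquad\langle e'(s),e(s+\tau)\rangle=\tau K(\tau),\\ \langle e''(s),e(s+\tau)\rangle=(\tau^2-1)K(\tau).\end{gathered}\tag{5.2}$$
Fix $\sigma\in(-\frac12,\frac12)$. For $\theta>0$ put
$$\bar w_k=\begin{cases}e(k\theta),&k\text{ even},\\ \exp(\sigma\theta^2)\,e(k\theta),&k\text{ odd},\end{cases}$$
and let $\bar z_k,\bar o_k,\bar p_k$ be the vectors (5.1) associated with $\{\bar w_k\}$.

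**Lemma 5.2.** *Suppose that, as $\theta\to0$,*
$$\langle\bar p_k,\bar o_k\rangle=g_k\theta^2+O(\theta^4),\tag{5.3}$$
*where $g_k>0$ depends only on the parity of $k$. Then there exist an even $N\ge4$, an $N$-periodic sequence $\{w_k\}$ in $\mathbb R^N$ with $w_0,\dots,w_{N-1}$ linearly independent, and a polyhedral function $\psi$ such that:*

(a) *$\psi$ takes a negative value;*

(b) *$\psi$ is differentiable at each $z_k$, and $o_k$ is the projection of $z_k$ onto $\{w\mid\psi(z_k)+\langle\nabla\psi(z_k),w-z_k\rangle\le0\}$.*

*Proof.* **Step 1: later inputs lie in earlier halfspaces.** We claim that, for all sufficiently small $\theta$,
$$\langle\bar p_j,\bar z_k-\bar o_j\rangle<0\qquad\text{whenever }j<k.\tag{5.4}$$
Put $s=(j+h)\theta$ and $\tau=(k-j-h+h\mu_k)\theta$. Note that $\tau\ge h\mu_k\theta$. Taylor's formula gives
$$\bar o_j=e(s)+O(\theta^2),\qquad\bar z_k=e(s+\tau)+O(\theta^2),$$
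$$\bar p_j=-\lambda_j\theta e'(s)+\theta^2\big(\lambda_j'e(s)+\lambda_j''e''(s)\big)+O(\theta^3).$$
Here $\lambda_j=h(1-\mu_j)>0$, the scalars $\lambda_j',\lambda_j''$ depend only on the parity of $j$, and the remainders are uniform in $j$ and $k$.

Let $g=\min(g_0,g_1)$. By (5.2), there is a constant $M_1$, independent of $j$, $k$ and small $\theta$, such that
$$\langle\bar p_j,\bar z_k\rangle\le M_1\theta^2(1+\tau^2)K(\tau)+M_1\theta^3.$$
Choose $T>0$ such that $M_1(1+\tau^2)K(\tau)\le g/2$ for $\tau\ge T$. For such $\tau$, (5.3) gives
$$\langle\bar p_j,\bar z_k-\bar o_j\rangle\le-\tfrac12g\theta^2+O(\theta^3).$$
For $\tau\le T$ we use $\|e(s+\tau)-e(s)\|\le\tau$ and $\theta=O(\tau)$ to obtain
$$\langle\bar p_j,\bar z_k-\bar o_j\rangle=-\lambda_j\theta\tau K(\tau)+O(\theta^2\tau+\theta^3)\le-\theta\tau\big(\lambda_jK(T)-O(\theta)\big).$$
This proves the claim. From now on $\theta$ is fixed, so small that (5.4) holds and $\langle\bar p_k,\bar o_k\rangle\ge g\theta^2/2$ for all $k$.

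**Step 2: closing the orbit.** For an even $N\ge4$, let $\{w_k\}$ be the $N$-periodic sequence with $w_k=\bar w_k$ for $0\le k\le N-1$. We identify its span isometrically with $\mathbb R^N$. We claim that
$$\langle p_j,z_k-o_j\rangle<0\qquad(0\le j<k\le N-1).\tag{5.5}$$
We have $z_k=\bar z_k$ for $1\le k\le N-1$ and $o_k=\bar o_k$ for $0\le k\le N-2$. So (5.4) settles all cases with $j\ge1$. For $j=0$,
$$p_0=\bar p_0+h\mu_0(\bar w_{-1}-\bar w_{N-1}),\qquad z_k-o_0=(1-h)d_0+\sum_{i=1}^{k-1}d_i+h\mu_kd_{k-1}.$$
The second vector is a nonnegative combination of $d_0,\dots,d_{N-2}$. In view of (5.4), it suffices to check that
$$\langle\bar w_{-1},d_i\rangle<0<\langle\bar w_{N-1},d_i\rangle\qquad(0\le i\le N-2).$$
Both inequalities follow from (5.2), because $K((l+1)\theta)\le\exp(-\theta^2/2)K(l\theta)$ for integers $l\ge0$, while $|\sigma|<\frac12$.

**Step 3: the halfspaces have a common interior point.** With indices taken modulo $N$, any scalars $\omega_0,\dots,\omega_{N-1}$ satisfy
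$$\sum_k\omega_kp_k=-h\sum_k(\omega_k-\mu_{k+1}\omega_{k+1})d_k.$$
Since $w_0,\dots,w_{N-1}$ are independent, this vanishes exactly when $\omega_k-\mu_{k+1}\omega_{k+1}$ does not depend on $k$. The map $(\omega_k)\mapsto(\omega_k-\mu_{k+1}\omega_{k+1})$ is injective, as $\max_k\mu_k<1$. Hence the linear relations among $p_0,\dots,p_{N-1}$ form a one-dimensional space. This space is spanned by $\omega_k=1+\mu_{k+1}$, for which the constant equals $1-\mu_0\mu_1$. In particular, no $p_k$ is zero.

With these weights, let $G=\sum_{k=0}^{N-1}\omega_k\langle p_k,o_k\rangle$. Each term with $1\le k\le N-2$ is at least $g\theta^2/2$, and the two remaining terms are bounded independently of $N$. Fix $N$ so large that $G>0$, and consider the linear system
$$\langle p_k,\zeta\rangle=\langle p_k,o_k\rangle-\frac G{\sum_i\omega_i}\qquad(0\le k\le N-1).$$
Its right sides satisfy the only linear relation among the $p_k$, so it has a solution $\zeta\in\mathbb R^N$. All the affine functions $\ell_k(w)=\langle p_k,w-o_k\rangle$ are negative at $\zeta$.

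**Step 4: the convex function.** We have $\ell_k(z_k)=\|p_k\|^2>0$. We can therefore choose positive numbers $\Lambda_{N-1},\Lambda_{N-2},\dots,\Lambda_0$, in this order, such that
$$\Lambda_k\ell_k(z_k)>\Lambda_j\ell_j(z_k)\qquad\text{for all }j>k.$$
By (5.5), this inequality also holds for $j<k$. Put $\psi=\max_k\Lambda_k\ell_k$. Then $\psi(\zeta)<0$, and $\psi=\Lambda_k\ell_k$ near $z_k$. The halfspace in (b) is thus $\{\ell_k\le0\}$, and the projection of $z_k$ onto it is $z_k-p_k=o_k$. $\square$

*Proof of Theorem 5.1.* If $\alpha\ge2$, take $N=1$, $c\equiv-1$, $q=|\cdot|$ and $(x_0,y_0)=(1,0)$. Then $y_n=0$ and $x_n=(1-\alpha)^n$. If $\beta\ge2$, take $c=|\cdot|$, $q\equiv-1$ and $(x_0,y_0)=(0,1)$. Then $x_{n+1}=0=P_C(u_n)$ and $y_n=(1-\beta)^n$. Neither orbit converges. It remains to treat $\alpha,\beta<2$. Put $a=1/\alpha$ and $b=1/\beta$.

(i) Here $a+b<\frac32$, so $a,b\in(\frac12,1)$. Take
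$$h=1,\qquad\sigma=a-b,\qquad\mu_k=\alpha-1\ \ (k\text{ odd}),\qquad\mu_k=\beta-1\ \ (k\text{ even}).$$
By (5.2),
$$\langle\bar p_k,\bar o_k\rangle=\begin{cases}\alpha\exp(\sigma\theta^2)K(\theta)-(\alpha-1)K(2\theta)-1,&k\text{ odd},\\ \exp(2\sigma\theta^2)\big[\beta\exp(-\sigma\theta^2)K(\theta)-(\beta-1)K(2\theta)-1\big],&k\text{ even}.\end{cases}$$
Expanding in $\theta$ gives (5.3), with $g_1=\alpha(\frac32-a-b)>0$ and $g_0=\beta(\frac32-a-b)>0$.

Let $\{w_k\}$ and $\psi$ be given by Lemma 5.2, and set $c=q=\psi$, $x_n=w_{2n}$, $y_n=w_{2n+1}$. Then
$$u_n=z_{2n+1},\qquad x_{n+1}=o_{2n+1},\qquad v_n=z_{2n+2},\qquad y_{n+1}=o_{2n+2}.$$
By Lemma 5.2(b), this is the orbit of Algorithm 4.1 starting from $(w_0,w_1)$.

(ii) Here $\frac12<b<(1-a)(1+2a)<1$. Take $h=a$, $\sigma=0$ and $\mu_k=\mu:=(\alpha-1)(\beta-1)\in(0,1)$. With $\bar d_k=\bar w_{k+1}-\bar w_k$, (5.2) shows that, up to $O(\theta^4)$,
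$$\langle\bar d_{k-1},\bar w_k\rangle=\tfrac12\theta^2,\qquad\langle\bar d_k,\bar w_k\rangle=-\tfrac12\theta^2,\qquad\langle\bar d_{k-1},\bar d_k\rangle=\|\bar d_k\|^2=\theta^2.$$
Hence (5.3) holds with
$$g_k=a\left[\mu\left(\tfrac12+a\right)+\tfrac12-a\right]=\tfrac\beta2\big[(1-a)(1+2a)-b\big]>0.$$
Apply Lemma 5.2 and set $c\equiv-1$, $q=\psi$, $x_n=w_n$, $y_n=o_n$. Then $C=\mathbb R^N$ and
$$u_n=w_{n+1}=x_{n+1},\qquad v_n=w_{n+1}+(\beta-1)(1-a)d_n=z_{n+1},\qquad y_{n+1}=o_{n+1}.$$
This is again an orbit of Algorithm 4.1, and $x_{n+1}=P_C(u_n)$.

In both parts the orbit is periodic. The independence of $w_0,\dots,w_{N-1}$ shows that it is not constant and that $x_n\ne y_n$. By Lemma 5.2(a), $C\cap Q$ has interior points. $\square$

We can now state the exact form of [14, Theorem 4.3].

**Corollary 5.3.** *Let $L_A,L_B,\gamma>0$. Algorithm 4.1 with $\gamma_n=\delta_n=\gamma$ converges weakly to a solution, from every starting point and for every SEP satisfying (A1)–(A3) with $\|A\|=L_A$ and $\|B\|=L_B$, if and only if*
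$$\gamma<\frac2{\max(L_A^2,L_B^2)}\qquad\text{and}\qquad\gamma\le\frac23\left(\frac1{L_A^2}+\frac1{L_B^2}\right).$$

*Proof.* These conditions are (1.7) for $\alpha=\gamma L_A^2$ and $\beta=\gamma L_B^2$, so they are sufficient by Theorem 4.2. If they fail, take $c,q$ from Theorem 5.1(i). Consider the problem with $A=L_AI$, $B=L_BI$ and constraint functions $c(L_A\,\cdot)$, $q(L_B\,\cdot)$. The rescaled iterates $(L_Ax_n,L_By_n)$ obey the recursion of that theorem, so they fail to converge from a suitable starting point. $\square$

**Remark 5.4.** The dimension $N$ in Theorem 5.1 depends on $\alpha$ and $\beta$. We do not determine the threshold in a fixed dimension. For Moudafi's scheme (1.5), we have proved only the sufficiency of (1.7).

**Example 1.** The conditions of Theorem 3.2 are sharp. Take $H_1=H_2=\mathbb R$, $A=I$, $c\equiv-1$ and $q=|\cdot|$, so that $S=\{0\}$. Algorithm 3.1 becomes
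$$x_{n+1}=(1-\tau_n)x_n,\qquad\tau_n=\frac{\rho_nx_n^2}{2(|x_n|+\epsilon)^2}.$$
Suppose that $\rho_n\in[0,4]$ and $\sum_n\rho_n<\infty$, and let $x_0=\epsilon$. By induction, $0<x_n\le\epsilon$ and $\tau_n\le\rho_n/8\le\frac12$. Hence $x_n\ge\epsilon\prod_j(1-\rho_j/8)>0$, and the iterates stay away from $S$. If instead $\rho_n\equiv\rho>4$ and $|x_0|$ is large, then $\tau_n\ge\tau_0>2$ for all $n$, and $|x_n|\to\infty$.

**Example 2.** The larger stepsizes can save iterations. Let $H_1=H_2=C=Q=\mathbb R$, $H_3=\mathbb R^2$, $Ax=(x,0)$ and $By=(y\cos\phi,y\sin\phi)$, with $\phi>0$ small. For a common stepsize $\gamma\in(0,2)$, the sequence $x_0,y_0,x_1,y_1,\dots$ satisfies
$$w_{k+1}=\gamma\cos\phi\,w_k-(\gamma-1)w_{k-1}.$$
The convergence factor per iteration is the square of the dominant characteristic root, namely
$$1-\frac\gamma{2-\gamma}\phi^2+O(\phi^4).$$
The coefficient $\gamma/(2-\gamma)$ is less than $1$ under (1.6). It equals $2$ at $\gamma=4/3$ and $1+\sqrt2$ at $\gamma=\sqrt2$. For small $\phi$, the stepsize $4/3$ thus asymptotically needs about half as many iterations as the best stepsizes allowed by (1.6).

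## References

[1] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H.H. Bauschke, T.T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18**(2002), 441-453.

[5] C. Byrne, A. Moudafi, *Extensions of the CQ algorithm for the split feasibility and split equality problems*, J. Nonlinear Convex Anal., **18**(2017).

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algor., **8**(1994), 221-239.

[7] J.M. Dye, S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., **18**(1992), 199-207.

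[8] B. He, F. Ma, X. Yuan, *Optimally linearizing the alternating direction method of multipliers for convex programming*, Comput. Optim. Appl., **75**(2020), 361-388.

[9] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[10] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., **28**(2012), 085004.

[11] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., **79**(2013), 117-121.

[12] A. Moudafi, *Alternating CQ-algorithm for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15**(2014), 809-818.

[13] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., **20**(2004), 1261-1266.

[14] H. Yu, F. Wang, *Modified relaxed CQ algorithms for split feasibility and split equality problems in Hilbert spaces*, Fixed Point Theory, **21**(2020), no. 2, 819-832.

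[15] H. Yu, F. Wang, *Alternating iterative algorithms for the split equality problem without prior knowledge of operator norms*, J. Inequal. Appl., **2020**, 2020:214.
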